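\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\C}{{\cal C}}
\newcommand{\Ci}{{\cal C}^{\circ}}
\newcommand{\dd}{{\rm d}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{The Passivity Cost of Inverse Optimal\\ Safety Filters on Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubling the correction of a CBF-QP safety filter makes it inverse optimal, and the doubled filter has been proposed as a replacement for parameter projection. Projection, however, keeps the integrator passive. How much passivity does an optimal safety filter give up? Could another filter give up less? We answer these questions for the vector integrator. For a concave barrier function (with a bounded safe set or a Lipschitz gradient) and a linear decay rate $c$, every filter that is inverse optimal for a quadratic penalty has a shortage of passivity of at least $1/(2c)$, and the doubled QP attains this value. Memory and knowledge of future commands do not help. The plain QP has shortage $1/(4c)$, the least among filters that obey the barrier inequality and retain the integrator's storage bound. For general barrier functions and decay rates we compute the least shortage among static filters that leave safe commands unchanged. It is infinite for nonconvex safe sets. When finite, it is attained by an oblique filter, even where the QP has infinite shortage. In the concave, linear-rate case, a normalized gradient estimator with gain $\gamma$ and $\beta$ times the QP correction converges under persistent excitation if $\beta\gamma<4c$ and, with two or more parameters, can fail to converge if $\beta\gamma>4c$. In matched adaptive control, nonlinear damping $\gamma/(2c)$ gives global regulation under the doubled QP, and on a scalar plant no inverse optimal filter gets by with less.
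\end{abstract}

\section{Introduction}

\subsection{Optimal safety and parameter projection}

A safety filter based on a control barrier function (CBF) $h$ modifies a nominal input so that $\dot h\geq-\alpha(h)$. The standard filter obtains the smallest such modification from a quadratic program (QP) \cite{Ames}. Krstic \cite{Krstic} showed that multiplying this modification by $\beta\geq2$ makes it optimal over the infinite horizon, for a functional that rewards safety and penalizes deviation from the nominal input quadratically. The result mirrors the theory of $L_gV$ stabilizers \cite{SJK}, except that an $L_gV$ term adds damping, whereas a safety filter, as \cite{Krstic} observes, acts as an anti-damper.

In \cite[Sec.~XII]{Krstic} this design is applied to the update law of a parameter estimator, which is a vector integrator. The filtered update law resembles the classical projection operator and has two properties that projection lacks: it is continuous and it is inverse optimal. Stability is deliberately left outside the scope of that paper.

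Projection has a further property. For a convex parameter set it leaves the integrator passive from the nominal update to the estimation error, wherever in the set the true parameter lies \cite[Appendix~E]{KKK}. This is why projection can be added to an adaptive design without revisiting its stability proof.

How much of this passivity survives the anti-damping of an optimal safety filter? Is the loss a defect of the QP formula, or is it forced by optimality? And does an estimator with an optimal filter still converge?

\subsection{Earlier work}

The work that followed \cite{Krstic} has established what inverse optimality provides. Converse theorems and gain margins are given in \cite{Lyu}. They are extended to uncertain systems of high relative degree in \cite{Lu}, where the filter acts on the plant input and not on the update law. The plain QP is known to be able to destabilize a linear plant with a given linear nominal controller, and its stability margins and regions of attraction are studied in \cite{Mestres,Mousavi,Kiss}. Passivity is imposed on a filter as an extra constraint in \cite{Notomista}, and conditions under which a QP filter preserves it are given in \cite{Califano}. To our knowledge, no lower bound on the passivity lost by an arbitrary safety filter has been available.

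The closest results come from optimization. The forward--backward flow converges for steps up to four times the cocoercivity constant \cite{Abbas}, and a product of two over-relaxed operators is well behaved when the product of their relaxation parameters is below four \cite{Bartz,Cegielski}. CBF-QP flows on polyhedra contract when the barrier rate is large enough \cite{Allibhoy}. The inequality behind our upper bound $\beta/(4c)$, and hence the sufficient condition $\beta\gamma<4c$, is the same as in those works (Remark~\ref{rem-split}), and we do not claim it. What is new here are the lower bounds over all filters, the optimal filter for general barriers, and the instability results that make the thresholds sharp.

\subsection{Preview: a scalar example}

Take the introductory example of \cite{Krstic}, in which $\dot x=u$, $h=-x$, and $\alpha(h)=h$. The inverse optimal filter is
\begin{equation}
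u=-x-|u_0+x|\,.
\end{equation}
Let the nominal input push toward the boundary $x=0$ at a constant rate $u_0=w>0$. Projection brings the state to the boundary. The optimal filter brings it to $x=-w/2$, so a harder push produces a farther retreat. The supply rate $u_0x$ then equals $-\frac12u_0^2$ forever, and the filtered integrator is an inexhaustible source of energy.

Now close the loop with $u_0=-\gamma x$, $\gamma>1$, which is both stabilizing and safe on its own. In the safe set we get $\dot x=(\gamma-2)x$, which is unstable for $\gamma>2$. We shall see that the constants $\frac12$ and $2$ persist in every dimension and for every concave barrier, and that no inverse optimal filter improves on them.

\subsection{Contributions and organization}

\begin{table*}[t]
\caption{Filters on the vector integrator, for concave $h$ and $\alpha(h)=ch$}
\label{tab}
\centering
\begin{tabular}{|l||c|c|c|}
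\hline
 & shortage of passivity & gradient estimator & nonlinear damping\\ \hline\hline
projection \cite{KKK} & $0$ & any $\gamma$ & none needed\\ \hline
QP & $1/(4c)$ (Thm \ref{thm-QP}) & $\gamma<4c$, sharp for $n\geq2$ (Thm \ref{thm-est}) & $\gamma/(4c)$ suffices (Thm \ref{thm-ad})\\ \hline
doubled QP & $1/(2c)$ (Thm \ref{thm-QP}) & $\gamma<2c$ (Thm \ref{thm-est}) & $\gamma/(2c)$ suffices (Thm \ref{thm-ad})\\ \hline
any inverse optimal & $\geq1/(2c)$ (Thm \ref{thm-low})$^\dagger$ & can be unstable if $\gamma>2c$ (Thm \ref{thm-est}) & less can fail (Thm \ref{thm-ad})\\ \hline
\multicolumn{4}{l}{$^\dagger$ For a bounded safe set or a globally Lipschitz $\nabla h$.}
\end{tabular}
\end{table*}

Table~\ref{tab} collects the results for concave barriers. Section~\ref{sec-def} defines the shortage of passivity of a filter, and Section~\ref{sec-QP} computes it for the QP filters. The main result, a lower bound that covers dynamic and even noncausal filters, is in Section~\ref{sec-low}. Section~\ref{sec-gen} drops concavity and the linear rate, and finds the best static filter among those that leave safe commands unchanged. Sections~\ref{sec-est} and \ref{sec-ad} give the consequences for estimation and adaptive control.

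Throughout, the filtered system is a disturbance-free integrator with unconstrained input (Remark~\ref{rem-drift} adds a drift), and one function $\alpha$ serves for all nominal inputs.

\paragraph*{Notation} $r_+=\max\{0,r\}$, $|\cdot|$ is the Euclidean norm, and $\nabla h$ is a column vector. The argument of $h$ and $\nabla h$ is $x$ unless shown otherwise.

\section{Filters, Margins, and Shortage of Passivity}\label{sec-def}

Consider the system
\begin{equation}\label{sys}
\dot x=u=u_0+\bar u\,,\qquad x\in\IR^n\,,
\end{equation}
with safe set $\C=\{h\geq0\}$. A \emph{command} is a piecewise continuous $u_0:[0,\infty)\to\IR^n$. The following is assumed in the whole paper.

\begin{assumption}\label{A1}
The function $h$ is $C^2$, takes both signs, and has $\nabla h\neq0$ wherever $h=0$. The function $\alpha$ is of class ${\cal K}$ and locally Lipschitz on $[0,\infty)$.
\end{assumption}

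The interior of $\C$ is therefore $\Ci=\{h>0\}$. Several results use a further assumption.

\begin{assumption}\label{A2}
$h$ is concave and $\alpha(r)=cr$, $c>0$.
\end{assumption}

Under Assumption~\ref{A2} nothing changes if $h$ is multiplied by a positive constant, so we may take $\nabla h$ to be a unit vector at any one boundary point. Denote
\begin{equation}
\omega(x,u_0)=\nabla h^\T u_0+\alpha(h)\,.
\end{equation}

\begin{definition}\label{def-filter}
A \emph{filter} is any rule that assigns to each $x_0\in\Ci$ and each command a locally absolutely continuous $x:[0,\infty)\to\C$ with $x(0)=x_0$. It has \emph{margin} $\beta\geq1$ if $\nabla h^\T(u_0+\bar u/\beta)\geq-\alpha(h)$, that is,
\begin{equation}\label{margin}
\dot h\geq-(\beta-1)\nabla h^\T u_0-\beta\alpha(h)\,,
\end{equation}
for almost all $t$. It is \emph{transparent} if it is generated by a locally Lipschitz feedback $\bar u(x,u_0)$ on $\Ci\times\IR^n$ that vanishes whenever $\omega\geq0$.
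\end{definition}

A general filter may have memory and may know the entire command in advance. Margin $1$ is the usual barrier inequality, and margin $\beta$ says that this inequality holds when the correction is divided by $\beta$. A transparent filter with margin $\beta$ satisfies, at every $(x,u_0)$,
\begin{equation}\label{trans}
\nabla h^\T\bar u\geq\beta(-\omega)_+\,,
\end{equation}
as is seen by applying constant commands. Inequality \eqref{trans} gives $\dot h\geq-\alpha(h)$, so the boundary is not reached in finite time.

The \emph{$\beta$-QP filter} is
\begin{equation}\label{QP}
\bar u=\beta\,\frac{(-\omega)_+}{|\nabla h|^2}\,\nabla h\,,
\end{equation}
with $\bar u=0$ where $\nabla h=0$. Since $|\bar u|\leq\beta|u_0|$, its solutions exist for all time. It is transparent and has margin $\beta$. We call the case $\beta=2$ the \emph{doubled QP}.

For \eqref{sys}, the functionals maximized in \cite[Thm.~4 and Cor.~1]{Krstic} have the form
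\begin{equation}\label{J}
\lim_{t\to\infty}\bigg[2b\,h(x(t))+\int_0^t\big(l-\bar u^\T R\bar u\big)\dd s\bigg],
\end{equation}
where $b>0$, $l(x,u_0)\leq2b\,\alpha(h)$, and $R(x,u_0)=R^\T>0$. The value $R^{-1}=0$ is allowed and means an infinite penalty. We call a filter \emph{inverse optimal} if, for some such $b,l,R$, it is given by $\bar u=bR^{-1}\nabla h$ and the Hamilton--Jacobi--Bellman equation
\begin{equation}\label{HJB}
2b\,\nabla h^\T u_0+b^2\,\nabla h^\T R^{-1}\nabla h+l=0
\end{equation}
holds. The designs in \cite[Thm.~4]{Krstic} are those with
\begin{equation}\label{Kcond}
b\geq2\,,\qquad \omega+\nabla h^\T R^{-1}\nabla h\geq0\,,
\end{equation}
and $l$ defined by \eqref{HJB}. They include \eqref{QP} for $\beta\geq2$. Our lower bounds use only the following consequence of optimality, which is the classical gain margin argument \cite{SJK,Lyu}.

\begin{lemma}\label{lem-2}
Every inverse optimal filter has margin $2$.
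\end{lemma}

\pf By \eqref{HJB}, $\nabla h^\T(u_0+\bar u/2)=-l/(2b)\geq-\alpha(h)$. \epf

We now turn to passivity. For a reference point $\theta\in\C$, which the filter does not know, the energy extracted through the port $(u_0,x-\theta)$ is
\begin{equation}
W_T=\int_0^Tu_0^\T(\theta-x)\,\dd t\,.
\end{equation}
From \eqref{sys},
\begin{equation}\label{id}
\frac{\dd}{\dd t}\frac{|x-\theta|^2}{2}=u_0^\T(x-\theta)+\bar u^\T(x-\theta)\,,
\end{equation}
so without a filter $W_T\leq\frac12|x_0-\theta|^2$. For convex $\C$, projection makes the last term in \eqref{id} nonpositive and preserves this bound.

\begin{definition}
The \emph{shortage} of a filter is the infimum of all $\nu\geq0$ such that
\begin{equation}\label{avail}
\sup_{u_0(\cdot),\,T\geq0}\bigg\{W_T-\nu\int_0^T|u_0|^2\dd t\bigg\}<\infty
\end{equation}
for all $x_0\in\Ci$ and $\theta\in\C$. It is infinite if there is no such $\nu$.
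\end{definition}

This is the shortage of input-feedforward passivity \cite{SJK}, expressed through the available storage \cite{Willems}, so no storage function is prescribed. We shall also use the stronger property that, for all $x_0$, $\theta$, $u_0(\cdot)$, and $T$,
\begin{equation}\label{regret}
W_T\leq\frac12|x_0-\theta|^2+\nu\int_0^T|u_0|^2\dd t\,,
\end{equation}
in which the integrator's own storage bound is retained. It has the form of the regret bound for online gradient descent \cite{Zinkevich}.

\section{Shortage of the QP Safety Filters}\label{sec-QP}

For transparent filters the shortage can be computed pointwise.

\begin{lemma}\label{lem-point}
For a transparent filter and $\nu\geq0$, each of \eqref{avail} and \eqref{regret} is equivalent to
\begin{equation}\label{point}
\bar u(x,u_0)^\T(x-\theta)\leq\nu|u_0|^2
\end{equation}
for all $x\in\Ci$, $\theta\in\C$, and $u_0\in\IR^n$.
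\end{lemma}

\pf By \eqref{id}, we have $\eqref{point}\Rightarrow\eqref{regret}\Rightarrow\eqref{avail}$. Suppose that \eqref{point} fails at $x=\xi$, $u_0=v$. On a trajectory that starts and ends at $\xi$, the expression in braces in \eqref{avail} equals the integral of $\bar u^\T(x-\theta)-\nu|u_0|^2$.

Fix a closed ball $B\subset\Ci$ centered at $\xi$. Apply $u_0=v$ for a short time, so that the state reaches some $\xi'\in B$ and this integral has a value $2\delta>0$. Then apply $u_0=(\xi-\xi')/S$ for $S$ time units. For large $S$ we have $\omega>0$ on $B$, so $\bar u=0$, the state returns to $\xi$, and the integral decreases by $\nu|\xi-\xi'|^2/S\leq\delta$. Repeating this cycle contradicts \eqref{avail}. \epf

The inequality $s-\alpha\leq s^2/(4\alpha)$ gives, on $\Ci$,
\begin{equation}\label{young}
(-\omega)_+\leq\frac{|\nabla h|^2}{4\alpha(h)}\,|u_0|^2\,.
\end{equation}
When $\nabla h\neq0$, equality holds for the command
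\begin{equation}\label{worst}
u_0=-2\alpha(h)\frac{\nabla h}{|\nabla h|^2}\,,
\end{equation}
which approaches the boundary at twice the permitted rate.

\begin{theorem}\label{thm-QP}
The shortage of the $\beta$-QP filter is
\begin{equation}\label{nuQP}
\nu_{\rm QP}=\frac\beta4\sup_{x\in\Ci,\ \theta\in\C}\frac{\nabla h(x)^\T(x-\theta)}{\alpha(h(x))}\,.
\end{equation}
Under Assumption~\ref{A2}, $\nu_{\rm QP}=\beta/(4c)$, and \eqref{regret} holds with this value.
\end{theorem}

\pf By \eqref{QP}, \eqref{young}, and \eqref{worst}, the least $\nu\geq0$ satisfying \eqref{point} is \eqref{nuQP}. Lemma~\ref{lem-point} gives the first claim. For concave $h$,
\begin{equation}
\nabla h(x)^\T(x-\theta)\leq h(x)-h(\theta)\leq h(x)\,.
\end{equation}
The ratio of the two outer terms tends to $1$ for $\theta\in\partial\C$ and $x=\theta+r\nabla h(\theta)$, $r\downarrow0$. \epf

\begin{remark}\label{rem-split}
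Under Assumption~\ref{A2} the filtered system is $\dot x=c\,[P(x+u_0/c)-x]$, where $P$ is the $\beta$-relaxed projection onto the half-space $\{\xi:h(x)+\nabla h(x)^\T(\xi-x)\geq0\}$, which contains $\C$. For $\beta=2$ it is the reflection. The upper bound $\beta/(4c)$ is thus the estimate for products of relaxed operators in \cite{Bartz,Cegielski}, with $1/c$ in the role of a step size.
\end{remark}

\section{Can Any Other Filter Do Better?}\label{sec-low}

The weight $R$ in \eqref{J} is free, and a filter could also use memory or preview. None of this reduces the shortage.

\begin{theorem}\label{thm-low}
Let Assumption~\ref{A2} hold, and let $\C$ be bounded or $\nabla h$ globally Lipschitz.

(a) Every filter with margin $\beta$ has shortage at least
\begin{equation}\label{lowa}
\frac{\beta-1}{\beta c}\,,
\end{equation}
and for each $\beta>1$ this value is attained. In particular, every inverse optimal filter has shortage at least $1/(2c)$, which is the shortage of the doubled QP.

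(b) Let $1\leq\beta\leq2$. If a filter with margin $\beta$ satisfies \eqref{regret}, then $\nu\geq\beta/(4c)$, which is the value achieved by the $\beta$-QP filter.
\end{theorem}

\pf The commands below are open-loop and push in a fixed direction. The difficulty is that the filter may move the state to where $\nabla h$ points elsewhere, which weakens \eqref{margin}. We show that such a move releases more energy than it saves.

\emph{Step 1: A bound on the turning of $\nabla h$.} Fix $\theta\in\partial\C$, scale $h$ so that $N=\nabla h(\theta)$ is a unit vector, and let
\begin{equation}
q(x)=N^\T(x-\theta)-h(x)\,.
\end{equation}
By concavity, $q\geq0$ on $\IR^n$. We claim that for each $\eta\in(0,1)$ there is $K>0$ such that
\begin{equation}\label{turn}
1-N^\T\nabla h=N^\T\nabla q\leq\eta+Kq\quad\mbox{on }\C\,.
\end{equation}
Suppose that $\C$ is bounded. Since $\nabla q=0$ wherever $q=0$, the function $q$ is bounded away from zero on the compact set $\{x\in\C:N^\T\nabla q\geq\eta\}$, and \eqref{turn} follows. Suppose instead that $\nabla h$ has Lipschitz constant $L>0$. Then
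\[
0\leq q(x-\nabla q(x)/L)\leq q(x)-|\nabla q(x)|^2/(2L)\,,
\]
so $|\nabla q|\leq\sqrt{2Lq}\leq\eta+Lq/(2\eta)$.

\emph{Step 2: A bound on the extracted energy.} Denote $m=\beta-1$ and $a=\beta c$. Take $u_0=-w(t)N$, where $0\leq w(t)\leq\bar w$ and $mK\bar w\leq a$. From \eqref{margin} and \eqref{turn},
\begin{equation}
\dot h\geq-ah+m(1-\eta)w-mKwq\,.
\end{equation}
Let $z$ solve
\begin{equation}\label{z}
\dot z=-az+m(1-\eta)w\,,\qquad z(0)=h(x_0)\,.
\end{equation}
Then
\begin{equation}
h(x(t))\geq z(t)-mK\int_0^t{\rm e}^{-a(t-s)}w(s)q(x(s))\,\dd s\,.
\end{equation}
Since $u_0^\T(\theta-x)=w(h+q)$, exchanging the order of integration gives
\begin{align}
W_T&\geq\int_0^Twz\,\dd t+\Big(1-\frac{mK\bar w}{a}\Big)\int_0^Twq\,\dd t\nonumber\\
&\geq\int_0^Twz\,\dd t\,.\label{key}
\end{align}
The last expression does not depend on the filter.

\emph{Step 3: Proof of (a).} Take $w\equiv\bar w>0$. Then $z(t)\to m(1-\eta)\bar w/a$, so \eqref{avail} and \eqref{key} imply $\nu\geq(1-\eta)m/a$. Letting $\eta\to0$ gives \eqref{lowa}. The claim on inverse optimal filters follows from Lemma~\ref{lem-2} and Theorem~\ref{thm-QP}.

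For attainment, drive the doubled QP with rate $a/2$ by the command $mu_0$. Its margin inequality is $\dot h\geq-m\nabla h^\T u_0-ah$, which is \eqref{margin}. By Theorem~\ref{thm-QP},
\[
mW_T\leq\frac12|x_0-\theta|^2+\frac{m^2}{a}\int_0^T|u_0|^2\dd t\,,
\]
so its shortage is at most $m/a$.

\emph{Step 4: Proof of (b).} The case $\beta=2$ is contained in (a). For $\beta<2$ let $\mu=(2-\beta)c$ and, for small $r>0$, take
\begin{equation}
x_0=\theta+rN\,,\qquad w(t)=2cr\,{\rm e}^{-\mu t}\,.
\end{equation}
Since $a+\mu=2c$, the Laplace transform of \eqref{z} at $\mu$ gives
\begin{equation}
\int_0^\infty wz\,\dd t=r\,h(x_0)+(1-\eta)\frac{mc}{\mu}\,r^2\,,
\end{equation}
while $\int_0^\infty w^2\dd t=2c^2r^2/\mu$ and $h(x_0)=r+o(r)$. Combine \eqref{regret} with \eqref{key}, let $T\to\infty$, and divide by $r^2$. Letting $r\to0$ and then $\eta\to0$, we get
\begin{equation}
1+\frac{mc}{\mu}\leq\frac12+\frac{2\nu c^2}{\mu}\,.
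\end{equation}
Hence $2\nu c^2\geq\mu/2+mc=\beta c/2$. \epf

Part (b) with $\beta=1$ gives the plain QP an infinite-horizon optimality of its own. The QP looks only at the present instant, yet no filter obeying the same barrier inequality has a smaller constant in \eqref{regret}, even with full preview of the command. Inverse optimality exactly doubles this constant.

\begin{remark}
The storage bound in (b) is needed. The plain QP driven by $\delta u_0$ has margin $1$ and shortage $\delta/(4c)$, so a filter that is merely safe can reduce its shortage by slowing the integrator down. By (a), an inverse optimal filter cannot. The values $(\beta-1)/(\beta c)$ and $\beta/(4c)$ coincide only at $\beta=2$.

The choice $\theta\in\partial\C$ in (a) is not essential. Replacing $\theta$ by $\theta'\in\Ci$ changes $W_T$ in Step 3 by at most $\bar w|\theta-\theta'|T$, so any $\nu$ below \eqref{lowa} also fails for interior points close enough to $\theta$.
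\end{remark}

\begin{remark}\label{rem-drift}
Dissipation in the plant does not remove the shortage. Consider $\dot x=u-y$, where $y$ is the output of a system driven by $x-\theta$ whose storage $S\geq0$ satisfies $\dot S\leq y^\T(x-\theta)-\rho|y|^2$. The $\beta$-QP filter for this plant is \eqref{QP} driven by $u_0-y$. If $\rho>\nu=\nu_{\rm QP}$, then \eqref{id} and \eqref{point} give
\begin{align}
\frac{\dd}{\dd t}\Big(\frac{|x-\theta|^2}{2}+S\Big)&\leq u_0^\T(x-\theta)+\nu|u_0-y|^2-\rho|y|^2\nonumber\\
&\leq u_0^\T(x-\theta)+\frac{|u_0|^2}{1/\nu-1/\rho}\,.
\end{align}
For $\nu=1/(2c)$ this constant cannot be improved in general. Indeed, take $n=1$, $h=x$, $\alpha(h)=ch$, $\theta=0$, $y=x/\rho$, and a constant $u_0=-w<0$. Any filter with margin $2$ for the command $u_0-y$ gives $\dot x\geq w-(2c-1/\rho)x$, so $\liminf x(t)\geq w/(2c-1/\rho)$.
\end{remark}

\section{Least Shortage for General Barrier Functions}\label{sec-gen}

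We now drop Assumption~\ref{A2} and ask for the best transparent filter. It need not be the QP.

Let ${\cal D}$ be the closed convex hull of $\C$. For $x\in\Ci$ with $\nabla h(x)\neq0$, define
\begin{equation}
\tau(x)=\sup\{t\geq0:\ x-t\nabla h(x)\in{\cal D}\}\,,
\end{equation}
and, with the supremum taken over such $x$,
\begin{equation}\label{nustar}
\nu^*=\frac\beta4\sup_x\frac{\tau(x)|\nabla h(x)|^2}{\alpha(h(x))}\,.
\end{equation}
When $\C$ is convex and $\tau(x)$ is finite, the ray from $x$ in the direction of steepest descent of $h$ meets the boundary at $\pi(x)=x-\tau(x)\nabla h(x)$. We denote the normal at that point by $N(x)=\nabla h(\pi(x))$.

\begin{theorem}\label{thm-gen}
Every transparent filter with margin $\beta$ has shortage at least $\nu^*$. If $\C$ is not convex, then $\nu^*=\infty$. If $\nu^*<\infty$, then the oblique filter
\begin{equation}\label{obl}
\bar u=\beta\,\frac{(-\omega)_+}{N(x)^\T\nabla h(x)}\,N(x)\,,
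\end{equation}
with $\bar u=0$ where $\nabla h=0$, is transparent, has margin $\beta$, and has shortage $\nu^*$. For $\beta\geq2$ it is inverse optimal.
\end{theorem}

\pf \emph{Lower bound.} Let \eqref{avail} hold. By Lemma~\ref{lem-point}, \eqref{point} holds for $\theta\in\C$. It is affine in $\theta$, so it holds for $\theta\in{\cal D}$. Take $\theta=x-t\nabla h$ with $0\leq t<\tau(x)$, and the command \eqref{worst}, for which $-\omega=\alpha(h)$. With \eqref{trans} we get
\begin{equation}
t\beta\alpha(h)\leq\bar u^\T(x-\theta)\leq\nu\,\frac{4\alpha(h)^2}{|\nabla h|^2}\,.
\end{equation}
Hence $\nu\geq\nu^*$.

\emph{Nonconvex sets.} The interior of ${\cal D}$ is connected and contains $\Ci$. If $\C$ is not convex, this interior is not contained in $\C$, since its closure is ${\cal D}$. So $h$ vanishes at an interior point $p$ of ${\cal D}$. As $x\to p$ in $\Ci$, both $\tau(x)$ and $|\nabla h(x)|$ stay away from zero while $\alpha(h(x))\to0$.

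\emph{Attainment.} Let $\nu^*<\infty$. Then $\C$ is convex and $\tau$ is finite. Since $h\geq0=h(\pi)$ on $\C$, convexity gives
\begin{equation}\label{supp}
N^\T(\theta-\pi)\geq0\qquad\forall\theta\in\C\,,
\end{equation}
with strict inequality for interior $\theta$. Taking $\theta=x$ shows that $N^\T\nabla h(x)>0$. Thus $\tau(x)$, the only positive root of $t\mapsto h(x-t\nabla h(x))$, is a simple root, and $\tau$ is $C^1$ by the implicit function theorem. Near any $(x,u_0)$ with $\nabla h(x)=0$ we have $\omega>0$ and $\bar u=0$. Hence \eqref{obl} is locally Lipschitz. It satisfies \eqref{trans} with equality.

By \eqref{supp}, $N^\T(x-\theta)\leq N^\T(x-\pi)=\tau N^\T\nabla h$. With \eqref{young} we get
\begin{equation}
\bar u^\T(x-\theta)\leq\beta\tau(-\omega)_+\leq\nu^*|u_0|^2\,.
\end{equation}
By \eqref{id} this rules out finite escape, and Lemma~\ref{lem-point} gives the shortage.

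Finally, \eqref{obl} equals $\beta R^{-1}\nabla h$ with
\begin{equation}
R^{-1}=(-\omega)_+\bigg[\frac{NN^\T}{(N^\T\nabla h)^2}+I-\frac{\nabla h\nabla h^\T}{|\nabla h|^2}\bigg].
\end{equation}
The matrix in brackets is positive definite because $N^\T\nabla h\neq0$. Since $\nabla h^\T R^{-1}\nabla h=(-\omega)_+$, condition \eqref{Kcond} holds with $b=\beta\geq2$. \epf

\begin{corollary}
Under Assumption~\ref{A2}, for every $\beta\geq1$ the $\beta$-QP filter has the least shortage among transparent filters with margin $\beta$.
\end{corollary}

\pf Fix $\eta\in(0,1)$ and a boundary point. For $x\in\Ci$ near that point, a first-order expansion shows that $h(x-t\nabla h)>0$ for $t=(1-\eta)h/|\nabla h|^2$. Hence $\nu^*\geq(1-\eta)\beta/(4c)$ for all $\eta$, and Theorem~\ref{thm-QP} completes the proof. \epf

\begin{example}
Let $n=2$, $\alpha(r)=cr$, and
\begin{equation}
h(x)=2x_1+\sin x_1\sin x_2\,,
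\end{equation}
so that $\C=\{x_1\geq0\}$. Since $\partial h/\partial x_2$ is not identically zero and $\theta_2$ is unrestricted, \eqref{nuQP} is infinite. On the other hand, on $\C$ we have $h\geq x_1$, $1\leq\partial h/\partial x_1\leq3$, $|\partial h/\partial x_2|\leq1$, and $\tau=x_1/(\partial h/\partial x_1)$. Hence $\tau|\nabla h|^2/h\leq10/3$. The oblique filter, which here corrects only $u_1$, enforces the same barrier inequality as the QP with a shortage of at most $5\beta/(6c)$. \hfill$\Box$
\end{example}

\section{A Speed Limit for Parameter Estimators}\label{sec-est}

Let $x$ be an estimate of an unknown $\theta\in\C$, with the gradient update
\begin{equation}\label{grad}
u_0=\gamma\phi(t)\epsilon\,,\qquad\epsilon=\phi(t)^\T(\theta-x)\,,
\end{equation}
where $\gamma>0$ and the regressor $\phi$ is piecewise continuous with $|\phi|\leq1$. The regressor is \emph{persistently exciting} (PE) if there are $T,\mu>0$ such that $\int_t^{t+T}\phi\phi^\T\dd s\geq\mu I$ for all $t\geq0$. With projection, PE gives exponential convergence for every $\gamma$. Here and in the next section, an \emph{update with margin $2$} is any locally absolutely continuous trajectory in $\C$ that satisfies \eqref{margin} with $\beta=2$. This covers every inverse optimal filter.

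\begin{theorem}\label{thm-est}
Let Assumption~\ref{A2} hold.

(a) If $\beta\gamma<4c$, then under the $\beta$-QP filter $|x-\theta|$ is nonincreasing and $\epsilon\in L_2$, for all $\theta\in\C$ and $x_0\in\Ci$. If $\phi$ is PE, then $x(t)\to\theta$ exponentially.

(b) Let $\beta\gamma>4c$ and $n\geq2$. Arbitrarily near each boundary point there is a $\theta\in\Ci$ for which, with some periodic PE regressor, the $\beta$-QP estimator has a nonconstant periodic solution. If $h$ is affine, then for every $\theta\in\C$ there are a PE regressor and a solution that diverges exponentially.

(c) Let $\gamma>2c$. For each $\theta\in\partial\C$ there are a constant regressor and a neighborhood of $\theta$ in which no update with margin $2$ that starts in $\Ci$ can remain for all time. If $h$ is affine, then for every $\theta\in\C$ there are a constant regressor and initial estimates from which no such update is bounded on $[0,\infty)$.
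\end{theorem}

\pf (a) Since $|u_0|\leq\gamma|\epsilon|$, Theorem~\ref{thm-QP}, \eqref{id}, and \eqref{point} give
\begin{equation}\label{Vdot}
\frac{\dd}{\dd t}\frac{|x-\theta|^2}{2}\leq-\gamma\Big(1-\frac{\beta\gamma}{4c}\Big)\epsilon^2\,.
\end{equation}
The rest is the standard PE argument \cite{Anderson}. Let $\|\epsilon\|$ be the $L_2$ norm on $[t,t+T]$. Since $|\dot x|\leq(1+\beta)\gamma|\epsilon|$, for $s$ in this interval
\[
|\phi(s)^\T(\theta-x(t))|\leq|\epsilon(s)|+(1+\beta)\gamma\sqrt T\,\|\epsilon\|\,.
\]
Taking $L_2$ norms in $s$ gives $\sqrt\mu\,|\theta-x(t)|\leq(1+(1+\beta)\gamma T)\|\epsilon\|$. By \eqref{Vdot}, the error contracts by a fixed factor on each interval of length $T$.

(b) \emph{Step 1: A point where the error grows.} Fix $p\in\partial\C$, scale $h$ so that $N=\nabla h(p)$ is a unit vector, and choose a unit vector $E\perp N$. With $\lambda=2c/\gamma-1$ and a small $s>0$, let
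\begin{equation}
e=E+sN\,,\qquad\phi_1=\lambda sE+\sqrt{1-\lambda^2s^2}\,N\,.
\end{equation}
Consider first the model problem with barrier $N^\T x$ and $\theta=0$, at $x=e$ and with $\phi=\phi_1$. There
\[
\phi_1^\T e=\frac{2cs}{\gamma}+O(s^3)\,,\qquad\omega=-cs+O(s^3)\,,
\]
and therefore
\begin{equation}\label{grow}
e^\T u=-\gamma(\phi_1^\T e)^2-\beta s\omega=\frac c\gamma(\beta\gamma-4c)s^2+O(s^4)\,.
\end{equation}
Fix $s$ so that \eqref{grow} is positive.

For the given $h$, take $\theta=p$ and $\xi=p+re$. As $r\downarrow0$ we have $h(\xi)/r\to s$ and $\nabla h(\xi)\to N$, so at $x=\xi$ the vector $u/r$ tends to the velocity in the model problem. Hence, for a fixed small $r$, we have $\xi\in\Ci$ and $(\xi-\theta)^\T u>0$. By continuity this remains true when $\theta$ is moved slightly into $\Ci$.

\emph{Step 2: A cycle.} Start at $\xi$ and apply the following three phases.

First, hold $\phi=\phi_1$ for a short time. The estimate reaches a point $\xi+d\in\Ci$ with $d^\T(\xi-\theta)>0$.

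Second, apply $\phi=\sigma d/|d|$ with $0<\sigma\leq1$. The unfiltered solution is $x=\xi+\ell(t)d$, where
\begin{equation}\label{back}
\dot\ell=-\gamma\sigma^2\bigg(\ell+\frac{d^\T(\xi-\theta)}{|d|^2}\bigg),
\end{equation}
so $\ell$ decreases from $1$ to $0$ in finite time. The segment traversed is a compact subset of $\Ci$ and $u_0=O(\sigma^2)$. For small $\sigma$ the filter is therefore inactive, and the estimate returns to $\xi$.

Third, let $\phi$ run through an orthonormal basis of $(\xi-\theta)^\perp$, for one time unit each. Then $\epsilon=0$ and the estimate rests at $\xi$.

This basis and $d$ span $\IR^n$, so the Gramian $\int\phi\phi^\T\dd t$ over the cycle is positive definite. Repeating the cycle gives a periodic PE regressor and a nonconstant periodic solution.

\emph{Step 3: Divergence for affine $h$.} Now $h(x)=N^\T(x-\theta)+h(\theta)$. For $r>0$, the variable $\zeta=(x-\theta)/r$ obeys the model problem with barrier $N^\T\zeta+\eta$, where $\eta=h(\theta)/r$. Started at $\zeta=e$, a first phase of fixed short duration ends at a point $\zeta_1(\eta)$ that depends continuously on $\eta$. By \eqref{grow}, $(\zeta_1(0)-e)^\T e>0$. Hence there are $\Lambda>1$ and $\eta_0>0$ such that $d(\eta)=\zeta_1(\eta)-\Lambda e$ satisfies
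\[
d(\eta)^\T e>0\,,\qquad N^\T\zeta_1(\eta)>0\qquad\forall\eta\in[0,\eta_0]\,.
\]
Run the second phase with $d(\eta)$, and with $\Lambda e$ in the role of $\xi-\theta$. By compactness, one value of $\sigma$ keeps the filter inactive for all $\eta\in[0,\eta_0]$, and the phase ends at $\zeta=\Lambda e$. Then run the third phase. The duration and the positive definite Gramian of this cycle are continuous in $\eta\in[0,\eta_0]$.

Start at $x_0=\theta+re$ with $r>h(\theta)/\eta_0$. Each cycle replaces $r$ by $\Lambda r$ and keeps $\eta$ in $[0,\eta_0]$. The cycles have bounded durations and uniformly positive definite Gramians, so the regressor is PE. The error is multiplied by $\Lambda$ in each cycle. Since $|\dot x|\leq(1+\beta)\gamma|x-\theta|$, it varies by a bounded factor within a cycle.

(c) Let $\phi=N=\nabla h(\theta)$ be a unit vector. By concavity, $N^\T(x-\theta)\geq h(x)$. Near $\theta$, where $N^\T\nabla h$ is close to $1$, \eqref{margin} gives
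\begin{equation}
\dot h\geq\big(\gamma N^\T\nabla h-2c\big)h\geq\tfrac12(\gamma-2c)h\,,
\end{equation}
so $h$ grows exponentially until the estimate leaves the neighborhood. For affine $h$ and any $\theta\in\C$, the same regressor gives $\dot h\geq(\gamma-2c)h-\gamma h(\theta)$, and $h$ diverges if $h(x_0)>\gamma h(\theta)/(\gamma-2c)$. \epf

By (a) and (c), the doubled QP has the highest threshold on the adaptation gain among inverse optimal filters. By (b) with $\beta=1$, even the plain QP can make a gradient estimator diverge, with noise-free and persistently exciting data, and with the true parameter arbitrarily deep inside a half-space.

\section{Adaptive Control with an Inverse Optimal Update Law}\label{sec-ad}

In Lyapunov-based adaptive control the update is not normalized, so a bound on $\gamma$ alone is not enough. The shortage can be compensated in the controller instead. Consider the plant
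\begin{equation}\label{plant}
\dot\chi=f(\chi)+g(\chi)\big(v+\varphi(\chi)^\T\theta\big)\,,
\end{equation}
with a scalar control $v$, an unknown $\theta\in\C$, and locally Lipschitz $f,g,\varphi$. Let $U(\chi)$ be $C^2$, positive definite, and radially unbounded, with $L_fU\leq-Q$ for some continuous positive definite $Q(\chi)$. With $x$ denoting the estimate of $\theta$, the standard design with nonlinear damping $\kappa\geq0$ \cite{KKK} is
\begin{equation}\label{ctrl}
v=-\varphi^\T x-\kappa|\varphi|^2L_gU\,,\qquad u_0=\gamma\varphi\,L_gU\,.
\end{equation}
With projection onto a convex $\C$, it achieves global regulation for $\kappa=0$.

\begin{theorem}\label{thm-ad}
(a) Let the update pass through a transparent filter with margin $\beta\geq1$ and finite shortage $\nu$. If $\kappa\geq\gamma\nu$, then every solution of \eqref{sys}, \eqref{plant}, \eqref{ctrl} with $x_0\in\Ci$ exists for all $t\geq0$, is bounded, and has $\chi(t)\to0$. For the doubled QP under Assumption~\ref{A2}, this condition is $\kappa\geq\gamma/(2c)$.

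(b) Consider the scalar plant $\dot\chi=-k\chi+v+\theta\chi$ with $k>0$ and $U=\chi^2/2$. Suppose that either
\begin{itemize}
\item[(i)] $\kappa=0$, and $h'(\bar x)<0$ at some $\bar x\in\Ci$ with $\bar x<\theta-k$; or
\item[(ii)] $h=M-x$, $\alpha(r)=cr$, and $\kappa<\gamma/(2c)$.
\end{itemize}
Then there is a nonempty open set of initial conditions from which, under any update with margin $2$, no solution is bounded on $[0,\infty)$.
\end{theorem}

\pf (a) By Lemma~\ref{lem-point}, \eqref{point} holds for every constant above $\nu$, and hence for $\nu$. From \eqref{plant} and \eqref{ctrl},
\[
\dot U\leq-Q+\frac1\gamma u_0^\T(\theta-x)-\frac{\kappa}{\gamma^2}|u_0|^2\,.
\]
With \eqref{id} this gives
\begin{equation}
\frac{\dd}{\dd t}\bigg(U+\frac{|x-\theta|^2}{2\gamma}\bigg)\leq-Q-\frac{\kappa-\gamma\nu}{\gamma^2}|u_0|^2\,.
\end{equation}
Solutions are bounded and do not reach $\partial\C$ in finite time, so they exist for all $t\geq0$. Since $Q(\chi)$ is integrable and $\dot\chi$ is bounded, Barbalat's lemma gives $\chi\to0$.

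(b) Here $u_0=\gamma\chi^2$, and the closed loop satisfies
\begin{align}
\dot u_0&=2\big(\theta-k-x-\kappa u_0/\gamma\big)u_0\,,\label{cl1}\\
h'(x)\dot x&\geq-h'(x)u_0-2\alpha(h(x))\,.\label{cl2}
\end{align}
In both cases there are $\bar x\in\Ci$ with $h'(\bar x)<0$ and $\bar y>0$ such that
\begin{equation}\label{corner}
|h'(\bar x)|\,\bar y>2\alpha(h(\bar x))\,,\qquad\theta-k-\bar x>\kappa\bar y/\gamma\,.
\end{equation}
In case (i), take $\bar y$ large. In case (ii), denote $m_0=M-\theta+k$ and $H=M-\bar x$. Then \eqref{corner} reads $\bar y>2cH$ and $H-m_0>\kappa\bar y/\gamma$, which is solvable for large $H$ because $2c\kappa<\gamma$.

Start with $x_0\in\Ci$, $x_0<\bar x$, and $u_0(0)>\bar y$. The inequalities $x<\bar x$ and $u_0>\bar y$ persist. To see this, consider the first time at which one of them fails. If $u_0=\bar y$ at that time, then $\dot u_0>0$ just before it, by \eqref{cl1} and \eqref{corner}. If $x=\bar x$, then $\dot x<0$ almost everywhere just before it, by \eqref{cl2} and \eqref{corner}. Both are contradictions.

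In case (i), it follows that $\dot u_0\geq2(\theta-k-\bar x)u_0$, so $u_0$ grows exponentially. In case (ii), \eqref{cl1} and \eqref{cl2} give
\begin{equation}
\frac{\dd}{\dd t}\big(h+c\ln u_0\big)\geq\Big(1-\frac{2c\kappa}{\gamma}\Big)\bar y-2cm_0\,,
\end{equation}
and the right side is a positive constant by \eqref{corner}. \epf

\begin{example}
Let $h=M^2-x^2$ and $k<\theta\leq M$. Condition (i) holds for any $\bar x\in(0,\theta-k)$. Hence, for every $\alpha$ and every $\gamma>0$, replacing projection by an inverse optimal filter destroys the global stability of the undamped adaptive controller for a first-order linear plant. A large plant state asks for a larger estimate, and the filter responds by holding the estimate below $\bar x$, where the feedback is too weak to stabilize. For $\alpha(r)=cr$, the doubled QP with the added control term $-\gamma\chi^3/(2c)$ restores global regulation, and the update law remains inverse optimal. \hfill$\Box$
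\end{example}

\section{Conclusions}

On the vector integrator, the margin that makes a safety filter inverse optimal also makes it a source of energy. For concave barriers with a linear rate $c$ (and a bounded safe set or a Lipschitz gradient), the unavoidable shortage of passivity is $1/(2c)$, and the doubled QP of \cite{Krstic} loses no more than that. For general barriers, the least shortage of a transparent filter is \eqref{nustar}. When it is finite, it is achieved by correcting along the boundary normal at the end of the steepest-descent ray of $h$.

An inverse optimal filter can therefore replace projection, but its rate $c$ cannot be chosen independently of the adaptive design. With the doubled QP and a concave barrier, a normalized gradient estimator should have $\gamma<2c$, and a matched Lyapunov design should have damping $\kappa\geq\gamma/(2c)$. Neither threshold can be improved, in general, by another inverse optimal filter.

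We have not determined the least shortage for barriers of higher relative degree, or for safe sets with corners.

\end{document}
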